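\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\thedefinition}{D.\arabic{definition}}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Sharp Rank Threshold for Dictionary Based Robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the separation of a rank-$r$ matrix from a component that is sparse in a known $n\times d$ dictionary $R$, when an adversary chooses a constant fraction of the coefficients in every row and column. For thin and fat dictionaries alike, we locate a computational threshold at the rank $r_*=n-d^2/\|R'R\|_F^2$, which measures how far $R$ is from a tight frame. Below $r_*$, under restricted isometry conditions, a spectral algorithm recovers both components whenever the low-rank part has random left singular vectors and a spread row space. Its singular values are arbitrary. Above $r_*$, low-degree polynomials cannot even detect the sparse component, although the decomposition remains identifiable. For Gaussian dictionaries the threshold is $n^2/(n+d)$. For tight frames, and so for ordinary Robust PCA, it is zero.
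\end{abstract}

\section{Introduction}

Many data sets consist of a low-dimensional background together with events whose signatures are known in advance. We consider the model
\begin{equation}\label{model}
Y=X+RA+E,
\end{equation}
where $X\in\R^{n\times m}$ has rank $r$, $R\in\R^{n\times d}$ is a known dictionary with unit-norm columns, $A\in\R^{d\times m}$ is sparse, and $E$ is noise, possibly zero. We ask how large $r$ can be if $X$ and $A$ are to be recovered efficiently for \emph{every} $A$ with a small constant fraction of non-zeros in each row and column.

The case $R=I$ is Robust PCA \cite{CLMW,CSPW}. There a constant fraction of errors can be corrected if they are placed at random \cite{CLMW}. For arbitrary supports in square matrices, the guarantees of \cite{HKZ,NNSAJ} allow $O(n/r)$ errors per row and column. An arbitrary support can hide a rank-one term with sparse factors inside $X$, which leads to the problem of finding a sparse vector planted in a random subspace \cite{DH}. In a subspace of linear dimension, that problem is believed to be hard once the vector has many more than $\sqrt n$ non-zeros \cite{MW}; see \cite{DHPT} for nearly matching certificates.

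The closest works are those of Mardani, Mateos and Giannakis \cite{MMG}, who treat fat dictionaries with orthonormal rows, and of Rambhatla, Li and Haupt \cite{RLH}, who remove the orthogonality requirement and include thin dictionaries. The guarantee of \cite{RLH} and its extension \cite{RLRH} allows $O(m/r)$ non-zeros in all of $A$. Chen and Wang \cite{CW} allow $O(\sqrt{m/r})$ per row and column. When $n$, $m$ and $r$ are proportional, these worst-case bounds permit only $O(1)$ non-zeros per column.

In these analyses, an uneven spectrum of $R$ is a loss. We show that it is what makes the problem tractable at linear rank and linear sparsity, and we determine how much rank it buys. The answer is
\[
r_*=n-d^2/\|R'R\|_F^2 .
\]
First, for $r\le r_*-\varepsilon n$ we give a linearly convergent, noise-stable algorithm built from eigendecompositions and hard thresholding. Next, for $r\ge r_*+\varepsilon n$ we prove a matching lower bound against low-degree polynomials, for every dictionary of bounded norm. The mechanism is that a sparse combination of atoms has a larger Rayleigh quotient under $RR'$ than a uniformly random direction, unless the frame is tight. Detecting one such direction is a transition of the type found in \cite{BBP}. Most of our work goes into handling an adversarial $A$ of any rank, at any scale relative to the singular values of $X$.

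Section~\ref{sec:form} sets up the problem. Section~\ref{sec:main} states and proves the two theorems. Section~\ref{sec:gauss} applies them to the Gaussian dictionaries simulated in \cite{RLH}, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:form}

We write $C'$, $C^+$ and $\|C\|$ for the transpose, pseudo-inverse and spectral norm of a matrix $C$, and $|x|$ for the Euclidean norm. A matrix is \emph{$(k,\ell)$-sparse} if it has at most $k$ non-zeros in each column and at most $\ell$ in each row. A matrix $C$ has the restricted isometry property (RIP) of order $k$ with constant $\delta$ if
\[
(1-\delta)|h|^2\le|Ch|^2\le(1+\delta)|h|^2
\]
for every $h$ with at most $k$ non-zeros. We allow $k>d$, in which case this is a frame condition. Throughout, $\|R\|\le B$ for a fixed $B\ge1$. Hence $d\le B^2n$, and $R$ may be \emph{thin} ($d\le n$) or \emph{fat} ($d>n$).

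Let $X=U\Sigma V'$ be the compact singular value decomposition, with the singular values in non-increasing order, and let $P_V=VV'$. We take $U$ to be uniformly distributed among $n\times r$ matrices with orthonormal columns. The matrices $\Sigma,V,A,E$ may be chosen after seeing $R$ and $U$.

The convex program of \cite{MMG,RLH} minimizes $\|X\|_*+\lambda\|A\|_1$ subject to $Y=X+RA$. It cannot reach the regime of interest. Indeed, let $R$ have rank $n$, let $A$ be a $k\times\ell$ block of ones, and suppose $(X,A)$ is optimal. Comparison with $(X-tUV',A+tR^+UV')$ for small $t>0$ gives $r\le\lambda\|R^+\|\sqrt{dmr}$. Comparison with $(X+RA,0)$ gives $\lambda k\ell\le\|R\|\sqrt{k\ell}$. So for every $\lambda$, success requires
\begin{equation}\label{cvx}
\frac kd\cdot\frac\ell m\le\frac{\|R\|^2\|R^+\|^2}{r}.
\end{equation}

\section{Main Result}\label{sec:main}

We first define the threshold and give the assumptions, which are the same in the thin and fat cases.

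\begin{definition}\label{D1}
Let $\beta=d/\|R'R\|_F^2$, $S=I-\beta RR'$ and $r_*=n-\beta d$.
\end{definition}

Since the columns of $R$ have unit norm, $\beta\le1$. Direct computation gives
\begin{equation}\label{S}
\tr S=\tr S^2=r_*=\min_{s}\|I-sRR'\|_F^2,\qquad S\preceq I,\qquad\|S\|\le B^2 .
\end{equation}
The quantity $\|R'R\|_F^2$ is the frame potential of \cite{BF}, and $r_*=0$ exactly for tight frames.

\begin{assumption}\label{A1}
Both $R$ and its normalized Gram matrix $\sqrt\beta\,R'R$ have the RIP of order $k$ with constant $\delta$.
\end{assumption}

\begin{assumption}\label{A2}
$|P_Vb|\le\delta|b|$ for every $b\in\R^m$ with at most $\ell$ non-zeros.
\end{assumption}

\begin{theorem}\label{thm:up}
Fix $\varepsilon\in(0,1)$ and $B\ge1$. There are $\delta,c>0$ such that the following holds for all large $n$. Let $R$ obey \ref{A1} with $k\le cn$, and let
\[
r\le r_*-\varepsilon n .
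\]
With probability at least $1-e^{-cn}$ over $U$, simultaneously for every $\Sigma$, every $V$ obeying \ref{A2}, every $(ck,c\ell)$-sparse $A$, every $\nu>0$ and every $E$ with $\|E\|_F\le\nu$, the algorithm of Section~\ref{sec:alg} on input $(Y,R,k,\ell,\nu)$ returns $\hat A$ with
\[
\|\hat A-A\|_F\le\nu/\delta .
\]
It runs for $O(\log(2+\|Y\|_F/\nu))$ iterations. Each uses $O(\log(n+\|Y\|_F/\nu))$ matrix products and spectral decompositions.
\end{theorem}

For the converse, call a random vector \emph{$\rho$-Bernoulli--Gaussian} if its entries are independent, equal to $0$ with probability $1-\rho$, and $N(0,1/\rho)$ otherwise.

\begin{definition}\label{D2}
Under $\mathbb Q$, let $Y=L_1L_2'$, where $L_1\in\R^{n\times(r+1)}$ and $L_2\in\R^{m\times(r+1)}$ are standard Gaussian. Under $\mathbb P$, let $Y=G_1G_2'+RA$, where $G_1\in\R^{n\times r}$ and $G_2\in\R^{m\times r}$ are standard Gaussian, and $A=\sqrt\beta\,ab'$ with $\rho$-Bernoulli--Gaussian $a\in\R^d$, $b\in\R^m$. All factors are independent.
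\end{definition}

\begin{theorem}\label{thm:low}
Fix $\varepsilon\in(0,1)$ and $B\ge1$. There is $c>0$ such that the following holds for every $R$ with unit-norm columns and $\|R\|\le B$. If
\[
r_*+\varepsilon n\le r<n\qquad\text{and}\qquad 1\le D^6\le c\,\rho^2n^2/(n+m),
\]
then every polynomial $f(Y)$ of degree at most $D$, whose coefficients may depend on $R$, satisfies
\[
(\E_{\mathbb P}f-\E_{\mathbb Q}f)^2\le(11/\varepsilon)\operatorname{Var}_{\mathbb Q}f .
\]
\end{theorem}

When $E=0$, Theorem~\ref{thm:up} gives $A$, and hence $X=Y-RA$, to any precision at a linear rate. Assumption \ref{A2} holds with $\ell=\lfloor\delta^2/\gamma_V\rfloor$, where $\gamma_V=\max_j|P_Ve_j|^2$. Thus for incoherent $V$, the budget of order $m/r$ that \cite{RLH} grants to the whole matrix is available to each row. If $V$ is uniformly random and $m/r$ exceeds a large constant, concentration and a net argument give \ref{A2} with $\ell$ proportional to $m$.

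Now let $R$ obey \ref{A1} with $k$ proportional to $n$, let $Cn\le m\le n^{2-\gamma}$ for a large constant $C$ and some $\gamma>0$, and let $\rho$ be a small constant. Then the theorems meet. An algorithm with the guarantee of Theorem~\ref{thm:up} distinguishes $\mathbb P$ from $\mathbb Q$ with high probability, since it finds $A\ne0$ in one case and $A=0$ in the other. By Theorem~\ref{thm:low}, above $r_*$ no polynomial of degree up to a fixed power of $n$ separates the two laws by more than $O(1)$ standard deviations. Such a bound is the usual evidence of average-case hardness \cite{KWB}. It does not cover all polynomial-time algorithms, and the prediction is known to fail in some problems \cite{JV}.

The threshold is not one of identifiability. Suppose only that $r\le(1-\varepsilon)n$, and let $P^\perp=I-UU'$. For small $k/n$, concentration and a net argument give $|P^\perp Rh|^2\ge\varepsilon|h|^2/4$ for all $k$-sparse $h$, with high probability. Suppose $X+RA=\tilde X+R\tilde A$, where $H=A-\tilde A$ is $(k,\ell)$-sparse and the row space $\tilde V$ of $\tilde X$ obeys \ref{A2}. Then $P^\perp RH=P^\perp\tilde X=P^\perp RHP_{\tilde V}$. Hence $\sqrt\varepsilon\|H\|_F/2\le B\delta\|H\|_F$, and $H=0$ for small $\delta$.

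\subsection{The Algorithm and Proof of Theorem~\ref{thm:up}}\label{sec:alg}

All constants depend only on $\varepsilon$ and $B$, and $n$ is large. We complete $U$ to a uniformly random orthogonal matrix and write $\mathcal U_q$ for the span of its first $q$ columns. The algorithm uses one quadratic form for each possible rank. The constants $\alpha_0$ and $\theta$ are fixed in Lemma~\ref{lem:test}.

\begin{definition}\label{D3}
Let $\alpha_*=r_*/n$. For an integer $0\le q\le r_*-\varepsilon n$, put $\alpha=q/n$, $a=\sqrt{\alpha/\alpha_*}$ and $G=(1-\alpha)I-a(S-\alpha_*I)$. Define
\[
M_q=\begin{cases}(\varepsilon/2)I-S,&\alpha\le\alpha_0,\\ a^{-1}(I-G^{-1}),&\alpha>\alpha_0.\end{cases}
\]
\end{definition}

Let $\#_C(t)$ be the number of singular values of $C$ that exceed $t$. Put $\omega=\lfloor\theta n/4\rfloor$, and let $\mathcal Q$ be the set of multiples of $\omega$ in $[0,r_*-\varepsilon n]$, so that $|\mathcal Q|\le6/\theta$. Fix a power of two $\kappa\ge1000/\theta^4$, and put $\tau_0=8\kappa/\sqrt\omega$. The constants $\mu$ and $\chi$ are chosen below.

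\medskip\noindent\textbf{Algorithm.} Start with $\hat A=0$ and $\Delta=2(\|Y\|_F+\nu)$. While $\delta\Delta\ge\nu$, repeat:
\begin{enumerate}
\item Set $W=(Y-R\hat A)/\Delta$. Let $W_\tau$ be $W$ with all singular values at most $\tau$ set to zero.
\item For a power of two $\tau\ge n^{-2}$ and $q\in\mathcal Q$, call $(\tau,q)$ \emph{active} if $\tau\le\tau_0$ or $\#_W(\tau/(2\kappa))\le q+3\omega$. Let $Q_{\tau,q}$ be the projection onto the span of the eigenvectors of $W_\tau'M_qW_\tau$ with positive eigenvalues.
\item Set $N=\sum_{\text{active}}\tau^2(W^+)'Q_{\tau,q}$. Terms with $\tau\ge\|W\|$ vanish.
\item In $\hat A+\mu\Delta R'N$, keep the $\lfloor k/2\rfloor$ entries of largest magnitude in each column, and then the $\lfloor\ell/2\rfloor$ largest in each row. Call the result $\hat A$, and replace $\Delta$ by $(1-\chi)\Delta$.
\end{enumerate}

The first lemma says that $M_q$ is negative on a random subspace of dimension slightly above $q$, but takes positive values once sparse combinations of atoms are adjoined to $\mathcal U_q$. We need the second property scale by scale. Let $\mathcal T$ be the set of powers of two in $[1/n,2]$. For $t\in\mathcal T$ and $\mathcal J\subseteq\mathcal T$, define
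\[
\varphi_t(x)=\max\{0,\,1-|\log_4(x/t^2)|\},\qquad f_t(x)=x\varphi_t(x),\qquad f_{\mathcal J}=\sum_{t\in\mathcal J}f_t ,
\]
with $\varphi_t(0)=0$. The function $\varphi_t$ vanishes outside $(t^2/4,4t^2)$. Each $f_{\mathcal J}$ is $2$-Lipschitz and satisfies $0\le f_{\mathcal J}(x)\le x$. Moreover $f_{\mathcal T}(x)=x$ on $[4/n^2,4]$.

\begin{lemma}\label{lem:test}
There are $\alpha_0,\theta,c'\in(0,1)$ such that, for $k\le c'n$, the following holds with probability at least $1-e^{-c'n}$. For every $q\le r_*-\varepsilon n$ there is a matrix $J_q$ with range in $\mathcal U_q$ such that $\|M_q\|,\|J_q\|\le1/\theta$ and, with $K_q=(I+J_q)'M_q(I+J_q)$:
\begin{itemize}
\item[C1:] $u'M_qu\le-\theta|u|^2$ for all $u\in\mathcal U_{q+\lfloor\theta n\rfloor}$.
\item[C2:] For all $\mathcal J\subseteq\mathcal T$ and all $Z=RH$, where $H$ has $k$-sparse columns and $\|H\|_F\le1$,
\[
\tr\big(K_qf_{\mathcal J}(ZZ')\big)\ge\tr\big((\theta I-S)f_{\mathcal J}(ZZ')\big)-\theta^2/600 .
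\]
\end{itemize}
\end{lemma}

The second lemma is deterministic. It says that $N$ is a descent direction.

\begin{lemma}\label{lem:dir}
There are $c_1,C_1>0$ such that the following holds for small enough $\delta$. Assume \ref{A1}, \ref{A2} and the conclusion of Lemma~\ref{lem:test}. Let $W=X+RH+E$, where $X=U\Sigma V'$, $H$ is $(k,\ell)$-sparse, $\|H\|_F\le1$ and $\|E\|_F\le\delta$. Then Steps 2 and 3 give $\|N\|_F\le C_1$. If also $\|H\|_F\ge1/2$, then $\langle N,RH\rangle\ge c_1$.
\end{lemma}

The third is the familiar fact that thresholding at a relaxed sparsity level is almost non-expansive; compare \cite{JTK,YPCC}.

\begin{lemma}\label{lem:thr}
Let $x$ be $s$-sparse, and let $\bar y$ keep the $s'>s$ entries of $y$ of largest magnitude. Then $|\bar y-x|\le\big(1+\sqrt{s/(s'-s)}\big)|y-x|$.
\end{lemma}

\begin{proof}
We may assume $y$ has more than $s'$ entries. Let $I_1$ be the kept set and $I_2=\operatorname{supp}x\setminus I_1$. Then $\bar y-x=(y-x)_{I_1\cup I_2}-y_{I_2}$. At least $s'-s$ kept entries lie outside $\operatorname{supp}x$, and each is at least as large as every entry of $y_{I_2}$. So $|y_{I_2}|^2\le s|y-x|^2/(s'-s)$.
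\end{proof}

We now assemble the lemmata. We claim that $\|A-\hat A\|_F\le\Delta$ throughout the algorithm. This holds at the start because
\[
\|Y\|_F+\nu\ge\|RA(I-P_V)\|_F\ge(\sqrt{1-\delta}-B\delta)\|A\|_F\ge\|A\|_F/2 .
\]
Suppose it holds before an iteration. Then $H=(A-\hat A)/\Delta$ is $(k,\ell)$-sparse, and Lemma~\ref{lem:dir} applies to $W=X/\Delta+RH+E/\Delta$. Take $\mu=\min\{c_1/(BC_1)^2,\,1/(4BC_1)\}$. If $\|H\|_F\ge1/2$, then
\[
\|H-\mu R'N\|_F^2\le1-2\mu c_1+(\mu BC_1)^2\le1-\mu c_1 .
\]
Otherwise $\|H-\mu R'N\|_F\le3/4$. In both cases the norm is at most $1-2\chi$ for a constant $\chi>0$. By Lemma~\ref{lem:thr}, each of the two thresholding operations multiplies the distance to $A$ by at most $1+2\sqrt c$; this is trivial if $A=0$. For small $c$ we have $(1+2\sqrt c)^2(1-2\chi)\le1-\chi$, which proves the claim.

The algorithm stops with $\Delta<\nu/\delta$ after the stated number of iterations. In each iteration $\|W\|=O(1+\|Y\|_F/\nu)$, which bounds the number of scales $\tau$. This proves Theorem~\ref{thm:up}, given Lemmas~\ref{lem:test} and~\ref{lem:dir}.\qed

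\subsection{Proof of Lemma~\ref{lem:test}}

Write $\ntr=n^{-1}\tr$. Let $w(\mathcal C)=\E\sup_{x\in\mathcal C}\langle g,x\rangle$, with $g$ standard Gaussian, be the Gaussian width of a set $\mathcal C$. We use four published facts, in which $c_0$ and $C_0$ are absolute constants.
\begin{itemize}
\item[(F1)] A function on $SO(n)$ that is $1$-Lipschitz for $\|\cdot\|_F$ deviates from its mean by more than $s$ with probability at most $2e^{-c_0ns^2}$ \cite[Ch.~5]{Meckes}.
\item[(F2)] A uniformly random subspace of codimension $p$ misses a closed subset $\mathcal C$ of the unit sphere with probability at least $1-e^{-(\sqrt{p-1}-w(\mathcal C))^2/2}$, provided $w(\mathcal C)\le\sqrt{p-1}$ \cite{Gordon}, \cite[Sec.~3]{CRPW}.
\item[(F3)] Let $P$ be a uniformly random projection of rank $\alpha n$. Consider a non-empty product of fixed length whose factors alternate between $P-\alpha I$ and deterministic traceless matrices of bounded norm. Its normalized trace tends to zero in probability. This is asymptotic freeness \cite[Sec.~5]{CS}. Passing to subsequences shows that the convergence is uniform in $\alpha$ and in the matrices.
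\item[(F4)] Let $(\xi_x)_{x\in\mathcal C}$ be a centered process with $0\in\mathcal C$, $\xi_0=0$ and sub-Gaussian increments $\|\xi_x-\xi_y\|_{\psi_2}\le\sigma|x-y|$. Then $\sup_x|\xi_x|\le C_0\sigma\big(w(\mathcal C)+s\sup_{\mathcal C}|x|\big)$ with probability at least $1-2e^{-s^2}$. This is Talagrand's comparison inequality \cite[Sec.~8.6]{Versh}.
\end{itemize}

\paragraph{Small ranks.} For a uniformly random unit vector $u$ we have $\E\,u'Su=\alpha_*\ge\varepsilon$. By (F1) and a net, there is $\alpha_0>0$ such that $u'Su\ge\frac34\varepsilon|u|^2$ on $\mathcal U_{\lfloor2\alpha_0n\rfloor}$, except with exponentially small probability. This gives C1 for $q\le\alpha_0n$ whenever $\theta\le\min\{\alpha_0,\varepsilon/4\}$. Condition C2 holds with $J_q=0$.

From now on $\alpha_0<\alpha\le\alpha_*-\varepsilon$. Put $G_0=G-(1-\alpha)I$ and $v=\alpha(1-\alpha)\ge\alpha_0\varepsilon$. By \eqref{S},
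\begin{equation}\label{G0}
\ntr G_0=0,\qquad\varrho:=\frac{\ntr G_0^2}{v}=\frac{1-\alpha_*}{1-\alpha}\le1-\varepsilon,\qquad\ntr(G-G^2)=\alpha(\alpha_*-\alpha)\ge\alpha_0\varepsilon .
\end{equation}
Also $\sqrt{\alpha_0}\le a\le1-\varepsilon/2$, and
\begin{equation}\label{G1}
a^{-1}(G-I)=(\alpha_*-\sqrt{\alpha\alpha_*})I-S\succeq(\varepsilon/2)I-S .
\end{equation}
In particular $G\succeq(1-a)I\succeq(\varepsilon/2)I$, so $G$, $G^{-1}$ and $M_q$ have bounded norms.

\paragraph{Condition C1.} Let $\mathcal C=\{x:|x|=1,\ x'G^{-1}x\le1+\theta\}$. For a small constant $s\in(0,1)$, the matrix
\[
\tilde G=\big((1+s)G^{-1}-sI\big)^{-1}=G-s(G-G^2)+O(s^2)
\]
is positive definite, and by \eqref{G0} it has $\ntr\tilde G\le1-\alpha-s\alpha_0\varepsilon/2$. On $\mathcal C$ we have $x'\tilde G^{-1}x\le1+2\theta$. Cauchy--Schwarz then gives $w(\mathcal C)^2\le(1+2\theta)\tr\tilde G$. For all small $\theta$ this is below $(1-\alpha-\theta)n$ by a constant multiple of $n$. By (F2), $\mathcal U_{q+\lfloor\theta n\rfloor}$ misses $\mathcal C$ except with exponentially small probability. Since $a\le1$, C1 follows.

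\paragraph{Alternating words.} Let $P$ be the projection onto $\mathcal U_q$, and let $F=(P-\alpha I)/v$. Call $FD_1F\cdots D_{j}F$, with $j\ge0$ fixed, an \emph{alternating word} if the $D_i$ are deterministic, traceless and of bounded norm. We claim that its expectation has spectral norm $o(1)$.

Write the word as $L_iFT_i$, displaying the $i$-th occurrence of $F$. By rotation invariance, for every antisymmetric $\Omega$,
\[
\E\sum_iL_i(\Omega F-F\Omega)T_i=0 .
\]
Multiply on the left by $\Omega'/n$ and sum over $\Omega=e_xe_y'-e_ye_x'$ with $x<y$. The identity $\sum\Omega'C\Omega=(\tr C)I-C'$ gives
\[
\Big\|\E\sum_i\big[\ntr(L_i)\,FT_i-\ntr(L_iF)\,T_i\big]\Big\|=O(1/n).
\]
The term $i=1$ is the word itself. In every other term both traces are bounded and tend to zero by (F3). This proves the claim.

The matrices $F_j=(FG_0)^jF$ are symmetric alternating words. We have $F^2=(I+(1-2\alpha)F)/v$ and $F_j^2=F_{j-1}G_0F^2G_0F_{j-1}$. Splitting $G_0^2$ into $\varrho vI$ and a traceless part shows that $F_j^2-\varrho F_{j-1}^2$ is a bounded combination of alternating words. Therefore, in spectral norm,
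\begin{equation}\label{Fj}
\E F_j=o(1),\qquad\E F_j^2=(\varrho^j/v)I+o(1).
\end{equation}

\paragraph{Construction of $J_q$.} Fix an integer $j_0$. For $x\in\R^n$ put
\[
z=(G-I)x,\qquad y=\sum_{j<j_0}F_jz,\qquad J_qx=Py .
\]
Then $y=F(z+G_0y)-F_{j_0}z$. Multiply this by $F^{-1}=P-(1-\alpha)I$, and put $e=F^{-1}F_{j_0}z$. We obtain
\[
Py=Gy+z-e,\qquad\text{that is,}\qquad x+Py=G(x+y)-e .
\]
Hence $(I-G^{-1})(x+Py)=(Py-y)+G^{-1}e$. The vector $Py-y$ is orthogonal to $Py$, and it equals $(G-I)y+z-e$. So
\[
a\,x'K_qx=x'(G-I)x+z'y-x'e+(x+Py)'G^{-1}e .
\]
Let $x$ be a deterministic unit vector. By \eqref{Fj}, uniformly in $x$,
\[
\E\,z'y=o(1),\qquad\E|y|^2\le C+o(1),\qquad\E|e|^2\le C(1-\varepsilon)^{j_0}+o(1),
\]
where $C$ does not depend on $j_0$. For a large constant $j_0$, Cauchy--Schwarz and \eqref{G1} give
\begin{equation}\label{EK}
\E K_q\succeq(\varepsilon/4)I-S .
\end{equation}
The norm of $J_q$ is now bounded by a constant. We fix $\theta$ small enough for C1 and for the two norm bounds.

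\paragraph{Condition C2.} The matrices $ZZ'$ in C2 lie in the convex hull $\mathcal H$ of $\{Rhh'R':h\text{ is }k\text{-sparse},\ |h|\le1\}$, whose Frobenius radius is at most $B^2$. The vectors $Rh$ lie in a union of at most $(eB^2n/k)^k$ subspaces of dimension at most $k$. Bounding the norm of a Gaussian matrix compressed to each of them gives
\[
w(\mathcal H)=O\big(\sqrt{k\log(eB^2n/k)}\big).
\]
Fix $q$ and $\mathcal J$, and put $\xi_C=\tr((K_q-\E K_q)f_{\mathcal J}(C))$ for $C\in\mathcal H$. The matrix $K_q$ is a polynomial of bounded degree in $P$ and bounded deterministic matrices. So it is an $O(1)$-Lipschitz function, for $\|\cdot\|_F$, of the rotation defining $P$. Since $f_{\mathcal J}$ is $2$-Lipschitz, we also have $\|f_{\mathcal J}(C)-f_{\mathcal J}(\tilde C)\|_F\le2\|C-\tilde C\|_F$. By (F1), the process $\xi$ satisfies the hypothesis of (F4) with $\sigma=O(n^{-1/2})$.

Consequently, if $k/n$ is small enough, then $\sup_{\mathcal H}|\xi_C|\le\theta^2/600$ except with exponentially small probability. There are at most $n$ values of $q$ and at most $4n$ sets $\mathcal J$. A union bound, \eqref{EK} and $f_{\mathcal J}(C)\succeq0$ give C2.\qed

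\subsection{Proof of Lemma~\ref{lem:dir}}

Take $\delta\le\theta/100$ and put $Z=RH$. By \ref{A1} and \ref{A2},
\begin{equation}\label{Z}
\|Z\|_F^2\le2,\qquad\|Z+E\|_F\le2,\qquad\|ZP_V\|_F\le B\delta,\qquad\tr(SZZ')\le2\delta .
\end{equation}
The last bound holds because $\tr(SZZ')=\|RH\|_F^2-\beta\|R'RH\|_F^2$. Write $\#_0=\#_{ZP_V}+\#_E$ and $p_{\tau,q}=\operatorname{rank}Q_{\tau,q}\le n$.

We use three elementary facts. First, $|Cz|\le t|z|$ on a subspace of codimension $\#_C(t)$. Second, $\#_{C+\tilde C}(t+\tilde t)\le\#_C(t)+\#_{\tilde C}(\tilde t)$. Third, summing over powers of two,
\begin{equation}\label{dyadic}
\sum_tt^2\,\#_C(st)\le2\|C\|_F^2/s^2\qquad(s>0).
\end{equation}

\paragraph{Step 1: positive directions come from $Z+E$.} Call $(\tau,q)$ \emph{safe} if $\#_X(\tau/\kappa)\le q+4\omega$. We claim that for a safe pair,
\begin{equation}\label{safe}
|(Z+E)z|\ge\tau|z|/\kappa\quad\text{for all }z\in\operatorname{range}Q_{\tau,q}.
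\end{equation}
Let $z\neq0$ be in this range. Then $y=Wz=W_\tau z$ has $|y|\ge\tau|z|$ and $y'M_qy>0$. By safety, $Xz$ is within $\tau|z|/\kappa$ of $\mathcal U_{q+4\omega}$. If \eqref{safe} failed, $y$ would be within $2|y|/\kappa$ of that subspace. Then C1 would give
\[
\frac{y'M_qy}{|y|^2}\le-\theta\Big(1-\frac2\kappa\Big)^2+\frac2{\theta\kappa}\Big(2+\frac2\kappa\Big)<0,
\]
a contradiction. In particular, a safe pair has $p_{\tau,q}\le\#_{Z+E}(\tau/(2\kappa))$.

\paragraph{Step 2: the norm of $N$.} For $\tau>\tau_0$ we have $\#_{Z+E}(\tau/(4\kappa))\le64\kappa^2/\tau^2\le\omega$, and so
\begin{equation}\label{weyl}
\#_X(\tau/\kappa)-\omega\le\#_W(\tau/(2\kappa))\le\#_X(\tau/(4\kappa))+\omega .
\end{equation}
Thus every active pair with $\tau>\tau_0$ is safe. The term of $N$ indexed by $(\tau,q)$ has spectral norm at most $\tau$ and rank at most $p_{\tau,q}$. Its inner product with a term of scale $\tilde\tau\le\tau$ is therefore at most $\tau\tilde\tau p_{\tau,q}$. Summing and using \eqref{dyadic},
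\[
\|N\|_F^2\le4|\mathcal Q|\sum_{\text{active}}\tau^2p_{\tau,q}\le4|\mathcal Q|^2\big(2\tau_0^2n+32\kappa^2\big)\le C_1^2 .
\]

\paragraph{Step 3: the correlation.} Put $T_{\tau,q}=\tr(Q_{\tau,q}(I-P_V))\ge0$. We have $Q_{\tau,q}W^+W=Q_{\tau,q}$ and $W(I-P_V)=Z-ZP_V+E(I-P_V)$. Hence
\begin{equation}\label{corr}
\langle N,Z\rangle\ge\sum_{\text{active}}\tau^2T_{\tau,q}-2B\delta C_1 .
\end{equation}
Let $(\tau,q)$ be safe, and let $\Gamma\ge1$. On a subspace of $\operatorname{range}Q_{\tau,q}$ of codimension at most $\#_Z(\Gamma\tau)+\#_0(\tau/(4\kappa))$, we have both
\[
|Z(I-P_V)z|\le\Gamma\tau|(I-P_V)z|\qquad\text{and}\qquad|ZP_Vz|+|Ez|\le\tau|z|/(2\kappa).
\]
There \eqref{safe} forces $|(I-P_V)z|\ge|z|/(2\kappa\Gamma)$. So
\begin{equation}\label{T}
T_{\tau,q}\ge(2\kappa\Gamma)^{-2}\big[p_{\tau,q}-\#_Z(\Gamma\tau)-\#_0(\tau/(4\kappa))\big].
\end{equation}
It remains to show that there are many positive directions when $\|H\|_F\ge1/2$.

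\paragraph{Step 4: a pair for each scale of $Z$.} Let $i_0=\lceil5/\theta\rceil$ and $\Lambda=\kappa(4\kappa^2)^{i_0}$. Fix $t\in\mathcal T$. The intervals $(\tau/(4\kappa),\kappa\tau]$, for $\tau=(t/\kappa)(4\kappa^2)^{-i}$ and $0\le i<i_0$, are disjoint. One of them contains at most $n/i_0\le\omega$ singular values of $X$. Call its scale $\tau(t)$, and let $q(t)$ be the largest element of $\mathcal Q$ not exceeding $\#_X(\kappa\tau(t))$. Since $r\le r_*-\varepsilon n$, the pair $(\tau,q)=(\tau(t),q(t))$ satisfies
\begin{equation}\label{pair}
t/\Lambda\le\tau\le t/\kappa,\qquad q\le\#_X(\kappa\tau)\le\#_X(\tau/(4\kappa))\le q+2\omega .
\end{equation}
It is safe, and $\tau\ge n^{-2}$. It is also active, by definition if $\tau\le\tau_0$ and by \eqref{weyl} otherwise.

Consider the form $z\mapsto(Zz)'K_{q(t)}Zz$ on the span of the right singular vectors of $Z$ with singular values in $(t/2,2t)$. Its eigenvalues are at most $16t^2/\theta^3$. Let $\mathcal Z_t$ be the span of its eigenvectors with eigenvalues above $\theta t^2/8$, and let $s_t=\dim\mathcal Z_t$. Since $0\le\varphi_t\le1$ and $t^2\varphi_t\le4f_t$,
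\[
\tr\big(K_{q(t)}f_t(ZZ')\big)=\tr\big(Z'K_{q(t)}Z\,\varphi_t(Z'Z)\big)\le\frac\theta2\tr f_t(ZZ')+\frac{16}{\theta^3}t^2s_t .
\]
Sum over $t$. On the left, group the scales by the value of $q(t)$ and apply C2 to each group. The matrix $f_{\mathcal T}(ZZ')$ is within $4/n$ of $ZZ'$ in nuclear norm. With \eqref{Z}, this gives
\[
\theta\|Z\|_F^2-2\delta-\frac\theta{100}-O(1/n)\le\frac\theta2\|Z\|_F^2+\frac{16}{\theta^3}\sum_tt^2s_t .
\]
As $\|Z\|_F^2\ge(1-\delta)/4\ge1/5$, we conclude that
\begin{equation}\label{many}
\sum_tt^2s_t\ge\theta^4/256 .
\end{equation}

\paragraph{Step 5: from $\mathcal Z_t$ to positive directions.} Fix $t$, and let $(\tau,q)=(\tau(t),q(t))$. Map $z_0\in\mathcal Z_t$ linearly to
\[
z=(I-P_V)z_0+X^+J_qZz_0 .
\]
By \eqref{pair}, the first $q$ singular values of $X$ exceed $\kappa\tau$. Since $J_q$ has range in $\mathcal U_q$, we have $Xz=J_qZz_0$, and for $|z_0|=1$,
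\[
\tau\max\{|z|,|z-z_0|\}\le\tau+\frac{2t}{\theta\kappa}\le\frac{3t}{\theta\kappa}.
\]
Since $z-z_0\in\operatorname{range}V$,
\[
W_\tau z=(I+J_q)Zz_0+ZP_V(z-z_0)+Ez+(W_\tau-W)z .
\]
For unit $z_0$ in a subspace of $\mathcal Z_t$ of codimension at most $\#_0(\tau)$, each of the last three terms has norm at most $3t/(\theta\kappa)$. The first has norm at most $4t/\theta$. For such $z_0$,
\[
z'W_\tau'M_qW_\tau z\ge\frac{\theta t^2}8-\frac{81t^2}{\theta^3\kappa}>0 .
\]
The map is therefore injective on that subspace, and $W_\tau'M_qW_\tau$ is positive definite on the image. Hence $p_{\tau,q}\ge s_t-\#_0(\tau)$.

\paragraph{Step 6: summation.} Insert the last bound in \eqref{T}, use $\tau(t)\ge t/\Lambda$, and sum with \eqref{dyadic} and \eqref{many}:
\[
\sum_tt^2\,T_{\tau(t),q(t)}\ge\frac1{(2\kappa\Gamma)^2}\Big[\frac{\theta^4}{256}-\frac{4\Lambda^2}{\Gamma^2}-128(\kappa\Lambda B\delta)^2\Big].
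\]
For a large constant $\Gamma$ and small $\delta$, the bracket is at least $\theta^4/512$. The scales $t$ that select a given $\tau$ satisfy $\sum t^2\le2\Lambda^2\tau^2$. Therefore
\[
\sum_{\text{active}}\tau^2T_{\tau,q}\ge\frac{\theta^4}{1024(2\kappa\Gamma\Lambda)^2}=:2c_1 .
\]
Neither $c_1$ nor $C_1$ depends on $\delta$. For small $\delta$, \eqref{corr} gives $\langle N,Z\rangle\ge c_1$.\qed

\subsection{Proof of Theorem~\ref{thm:low}}

We combine the Hermite expansion for a hidden direction, as in \cite{MW}, with a determinant series like the one used for spiked Wishart matrices in \cite{BKW}. The amplitude $\sqrt\beta$ in \ref{D2} brings the covariance of the planted vector as close as possible to the identity.

For a power series $\Phi=\sum c_\gamma t^\gamma$, let $\Phi_j$ be its homogeneous part of degree $j$, and put $\|\Phi_j\|^2=\sum_{|\gamma|=j}\gamma!\,c_\gamma^2$. This is $j!$ times the squared norm of the associated symmetric tensor. Consequently, for a linear map $T$,
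\begin{equation}\label{fock}
\|\Phi_j\tilde\Phi_l\|^2\le\binom{j+l}{l}\|\Phi_j\|^2\|\tilde\Phi_l\|^2,\qquad\|\Phi_j\circ T\|\le\|T\|^j\|\Phi_j\| .
\end{equation}

Let $p=r+1$, and stack $L_1,L_2$ into $L\in\R^{(n+m)\times p}$. Under $\mathbb Q$, $L$ is standard Gaussian. Under $\mathbb P$, stack $G_1,G_2$ and append the column $x=T(a;b)$, where $T=\operatorname{diag}(\sqrt\beta R,I_m)$. Then multiply on the right by a uniformly random orthogonal matrix, which does not change $Y=L_1L_2'$. The result has the law of $\tilde L(I-uu')+xu'$, with $\tilde L$ standard Gaussian and $u$ uniform on the unit sphere of $\R^p$.

The generating function of the Hermite moments of $L$ is thus
\[
\E_{\mathbb P}\,e^{\langle\Theta,L\rangle-\|\Theta\|_F^2/2}=\E_u\Phi(\Theta u),\qquad\Phi(t)=\E\,e^{\langle t,x\rangle-|t|^2/2}.
\]
The polynomial $f-\E_{\mathbb Q}f$ has degree at most $2D$ in $L$. Expanding it in Hermite polynomials and applying Cauchy--Schwarz bounds $(\E_{\mathbb P}f-\E_{\mathbb Q}f)^2$ by $\operatorname{Var}_{\mathbb Q}f$ times
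\[
\sum_{j\le2D}\E\langle u,\tilde u\rangle^j\,\|\Phi_j\|^2\le\sum_{j\le2D,\ j\text{ even}}\pi_j\|\Phi_j\|^2=:\mathcal A^2 .
\]
Here $\tilde u$ is an independent copy of $u$, and $\pi_j=(j-1)!!\,p^{-j/2}$.

Write $t_1$ for the first $n$ coordinates of $t$. Then $\Phi(t)=\Psi(t)\,\Xi(T't)$, where
\[
\Psi(t)=e^{-t_1'St_1/2},\qquad\Xi(y)=\prod_{i=1}^{d+m}\psi(y_i),\qquad\psi(y)=(1-\rho)e^{-y^2/2}+\rho\,e^{(1/\rho-1)y^2/2}.
\]
All three series are even. We bound the two factors separately.

Diagonalizing $S$ gives $\sum_is^i\|\Psi_{2i}\|^2=\det(I-sS^2)^{-1/2}$. By \eqref{S}, $\tr S^{2l}\le r_*B^{4(l-1)}$ for $l\ge1$. So this series is dominated coefficientwise by $(1-B^4s)^{-r_*/(2B^4)}$, and $\|\Psi_{2i}\|^2\le(r_*/2+iB^4)^i/i!$. Also $\pi_{2i}\le2^ii!/p^i$. For small $c$ we have $2DB^4\le\varepsilon n/2$, and therefore
\begin{equation}\label{wish}
\sum_{i\le D}\pi_{2i}\|\Psi_{2i}\|^2\le\sum_{i\ge0}\Big(\frac{r_*+\varepsilon n/2}{p}\Big)^i\le\frac2\varepsilon .
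\end{equation}
This is where the threshold $r_*$ enters.

Next, $\psi_0=1$, $\psi_2=0$, and $\|\psi_{2i}\|\le2\rho^{1-i}$ for $i\ge2$. Put $\zeta=2B^2(2D)^{3/2}/\sqrt p$. Since $p\ge\varepsilon n$ and $d\le B^2n$, the hypothesis on $D$ gives $\zeta^2\le\rho^2/2$ and $8(d+m)\zeta^4\le\rho^2$ for small $c$. Hence
\begin{equation}\label{sparse}
\sum_l\zeta^l\|\Xi_l\|^2=\Big(\sum_l\zeta^l\|\psi_l\|^2\Big)^{d+m}\le\big(1+8\zeta^4/\rho^2\big)^{d+m}\le e .
\end{equation}

For even $j,l$ with $j+l\le2D$, we have $\binom{j+l}l\le(2D)^l$ and $\pi_{j+l}\le\pi_j(2D/p)^{l/2}$. Moreover $\|T\|\le B$. Minkowski's inequality, \eqref{fock} and \eqref{wish} now give
\[
\mathcal A\le\sqrt{2/\varepsilon}\,\sum_l(\zeta/2)^{l/2}\|\Xi_l\| .
\]
By Cauchy--Schwarz and \eqref{sparse}, the sum is at most $\sqrt{2e}$. So $\mathcal A^2\le4e/\varepsilon\le11/\varepsilon$.\qed

\section{Gaussian Dictionaries}\label{sec:gauss}

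The simulations in \cite{RLH} draw $R$ with Gaussian entries and normalize its columns. We evaluate the threshold for this ensemble analytically. Here the randomness of $R$ replaces that of $U$.

\begin{corollary}
Fix $\varepsilon\in(0,1)$ and $\gamma>0$. There are $\delta,c>0$ such that the following holds for large $n$ and $d\le\gamma n$. Let $R$ be a standard Gaussian matrix with normalized columns. Let $X$ be any fixed matrix obeying \ref{A2}, of rank
\[
r\le\frac{n^2}{n+d}-\varepsilon n .
\]
With probability at least $1-e^{-cn}$, the conclusion of Theorem~\ref{thm:up} holds for every $(cn,c\ell)$-sparse $A$. With the same probability, Theorem~\ref{thm:low} applies, with $\varepsilon/2$ in place of $\varepsilon$, to all ranks $n^2/(n+d)+\varepsilon n\le r<n$.
\end{corollary}

\begin{proof}
Let $R_0$ have independent $N(0,1/n)$ entries. For a fixed unit vector $h$,
\[
n|R_0h|^2\sim\chi^2_n,\qquad|R_0'R_0h|^2=|R_0h|^2\big(|R_0h|^2+\chi^2_{d-1}/n\big)\quad\text{in law},
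\]
with independent chi-squared variables. Fix $\xi>0$, and let $k$ be a small enough multiple of $n$. Chi-squared tail bounds and a net show that, except with exponentially small probability, every $k$-sparse unit $h$ satisfies
\[
\big||R_0h|^2-1\big|\le\xi,\qquad\big||R_0'R_0h|^2-1-d/n\big|\le\xi .
\]
Similarly $\|R_0\|\le2+\sqrt\gamma$. Taking $h=e_i$ shows that $\|R-R_0\|=O(\xi)$, and then that $1/\beta=1+d/n+O(\xi)$. For small $\xi$, \ref{A1} holds and $r_*$ is within $\varepsilon n/2$ of $n^2/(n+d)$.

Finally, the law of $R$ is invariant under left rotations, and rotating $R$ and $Y$ together does not change the output of the algorithm. We may therefore take $U$ uniform and independent of $R$, and apply the two theorems.
\end{proof}

For a thin dictionary and $r\le n-d$, projecting out the range of $R$ reveals the row space of $X$. The threshold $r_*$ equals $n-d$ only for orthonormal columns, and is larger otherwise. For Gaussian dictionaries with $d=n/2$, $d=n$ and $d=3n/2$, it is asymptotically $2n/3$, $n/2$ and $2n/5$, respectively. The last is the aspect ratio of the fat experiments in \cite{RLH}. For that ratio and linear rank, \eqref{cvx} limits the convex program to equal row and column densities of order $n^{-1/2}$, while the algorithm above tolerates a constant.

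\section{Conclusions}\label{sec:conc}

We have identified the rank up to which a dictionary sparse component of constant density, with arbitrary support and values, can be separated efficiently from a low-rank background. It is the squared distance $\min_s\|I-sRR'\|_F^2$, in both the thin and fat cases. The algorithmic guarantee is unconditional, and the converse holds for low-degree polynomials. In this sense a dictionary that is not tight makes the problem easier than Robust PCA itself.

Three limitations remain. The density that our proof tolerates is a very small constant, and the full trade-off between rank and density below $r_*$ is open. Linear row sparsity requires $m$ to be a large multiple of $r$. Finally, the bound on $\|R\|$ restricts us to $d=O(n)$, and it would be interesting to know whether the Gaussian threshold remains of order $n^2/d$ for much larger dictionaries.

\end{document}
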